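\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\BW}{\mathrm{BW}}
\newcommand{\err}{\mathrm{err}_{\mathrm{ODE}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{Short Proofs of Joint Identifiability and Error Propagation in Finite-Horizon Continuous-Time Inverse LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse LQR with unknown dynamics seeks both a linear system and a quadratic cost from optimal state--input trajectories. Yu, Ni and Jiang treat the finite-horizon continuous-time problem with spanning initial states, a trace-normalized input weight, and a terminal weight equal to a known multiple of the state weight. They show that all parameters are identifiable when a gain-variation index and a cost index are positive, and that positivity of the cost index is necessary when the true state weight is positive definite. We give a short proof of this theorem. Under a candidate cost, each demonstration is compared with one explicit competing control, and a single identity decides whether the candidate explains the data. The candidate's Riccati equation, gain and closed-loop matrix never appear. We also shorten the proof of the accompanying error-propagation and consistency theorem for sub-Gaussian observation noise. One least-squares identity handles three of its four stages, and the resulting bounds imply the original ones.
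\end{abstract}

\section{Introduction}

An inverse optimal control problem starts from demonstrations and looks for an objective that they minimize. For the linear quadratic regulator (LQR), the unknowns are the weighting matrices and, when no model is available, the system matrices. The first question is whether the demonstrations determine these matrices. The second is how much accuracy is lost when they are sampled with noise.

For known dynamics, the subject goes back to Kalman~\cite{kalman}. On a finite horizon in continuous time, Li, Yao and Hu~\cite{li} describe the costs that produce a given gain when the system is controllable and the input weight is fixed. Cao et al.~\cite{cao} also study recovery of the input weight. In discrete time, Zhang, Umenberger and Hu~\cite{zhang} give a rank condition for uniqueness of the state weight, and observe that it is necessary when that weight is positive definite.

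For unknown dynamics, Geadah et al.~\cite{geadah} and Cheng et al.~\cite{cheng} treat discrete-time problems. The continuous-time problem considered here is that of Yu, Ni and Jiang~\cite{ynj}. Their main result is a joint identifiability theorem in terms of two indices, $c_{AB}$ and $c_{QRH}$. Its proof follows the stages of their reconstruction algorithm. It recovers the gain, the closed-loop matrix and the system matrices in turn, and then treats the cost by passing between a candidate's Riccati and Lyapunov equations in both directions.

This paper makes two contributions.

First, we prove the joint identifiability theorem, both sufficiency and necessity, directly from the definition of optimality (Theorem~\ref{thm:joint}). A candidate must make the demonstrations feasible, and it must make them optimal. Feasibility is settled by subtracting two state equations. Optimality is settled by the identity~\eqref{eq:identity}, which gives both implications. No gain or closed-loop matrix is reconstructed, and no Riccati theory is applied to a candidate. For this reason the argument also gives a version for initial states that do not span, with suitably modified conditions (Remark~\ref{rem:rank}).

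Second, we give a short proof of the error-propagation and consistency theorem of~\cite{ynj}, for the same estimator and noise model (Theorem~\ref{thm:error}). The original analysis perturbs an inverse Gram matrix separately in each of three stages. Each stage is, however, a regression whose noiseless version fits exactly, so one identity covers all three. Proposition~\ref{prop:compare} checks that the original smallness conditions imply ours and that our bounds are then no larger.

The tools themselves are known, and their origins are as follows.
\begin{itemize}
\item The problem, the indices, the estimator and the two original theorems are due to~\cite{ynj}. We keep their centering of the gain and their final perturbation inside the positive definite cone. In Section~\ref{sec:noise} we also keep their noise and interpolation estimates and their subtraction of two Lyapunov equations. All of these steps are proved below; no result of~\cite{ynj} is assumed.
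\item Identity~\eqref{eq:identity} is a completion of squares of the kind used as a cost-difference formula in policy optimization. See Fazel et al.~\cite{fazel} and, for finite horizons in continuous time, Giegrich, Reisinger and Zhang~\cite{giegrich}. Our competing control is one step of Kleinman's policy iteration~\cite{kleinman}.
\item Identifying a system from feasibility alone is the viewpoint of data informativity~\cite{waarde,wakaiki}. Lemma~\ref{lem:ls} is the zero-residual case of classical least-squares perturbation theory~\cite{wedin}.
\end{itemize}

Section~\ref{sec:setup} states the problem, and Section~\ref{sec:ident} contains the whole proof of joint identifiability. Section~\ref{sec:estimator} recalls the estimator, Section~\ref{sec:noise} analyzes it, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textit{Notation.}
$\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a pair $\theta=(Q,R)$ we set $\|\theta\|^2=\|Q\|_F^2+\|R\|_F^2$, and for a matrix function $\|W\|_{L^2}^2=\int_0^T\|W\|_F^2\,dt$. If $Z$ has full row rank, then $Z^\dagger=Z^\top(ZZ^\top)^{-1}$. Suprema are over $[0,T]$.

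\section{Preliminaries and problem statement}\label{sec:setup}

\subsection{The forward problem and the demonstrations}

Fix $T>0$ and a known $\alpha\ge0$. A tuple $\Theta=(A,B,Q,R,H)$ defines the problem of minimizing
\begin{equation}\label{eq:lqr}
J(x,u)=x(T)^\top Hx(T)+\int_0^T\big(x^\top Qx+u^\top Ru\big)\,dt
\qquad\text{subject to}\qquad \dot x=Ax+Bu
\end{equation}
over $u\in L^2([0,T];\R^m)$, with $x(0)\in\R^n$ given. Following~\cite{ynj}, we call $\Theta$ \emph{admissible} if $(A,B)$ is stabilizable, $\rank B=m\le n$, and
\[
Q\succeq0,\qquad R\succ0,\qquad H=\alpha Q,\qquad \tr R=m.
\]
The two conditions on $(A,B)$ play no role in the proofs.

The demonstrations $(x_i,u_i)$, $i=1,\dots,N$, are optimal trajectories of a true tuple $\Theta^\star=(A^\star,B^\star,Q^\star,R^\star,H^\star)$. Write $X=[x_1\ \cdots\ x_N]$, $U=[u_1\ \cdots\ u_N]$ and $\theta^\star=(Q^\star,R^\star)$.

\begin{assumption}\label{ass:standing}
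The tuple $\Theta^\star$ is admissible and $\rank X(0)=n$.
\end{assumption}

We use one classical fact, which is needed already to define the indices. The optimal control of $\Theta^\star$ is unique and has the form $u=-K(t)x$, with a smooth gain $K$ that does not depend on $x(0)$~\cite{anderson}. Throughout, $K$ is this true gain and $A_c:=A^\star-B^\star K$. Thus
\begin{equation}\label{eq:closed}
U=-KX,\qquad \dot X=A_cX.
\end{equation}
The flow of a linear differential equation is invertible, so $X(t)$ has full row rank for every $t$.

\subsection{The residual operator and the indices}

For $\theta=(Q,R)\in\mathbb S^n\times\mathbb S^m$, let $P:[0,T]\to\mathbb S^n$ solve the linear differential equation
\begin{equation}\label{eq:P}
-\dot P=A_c^\top P+PA_c+Q+K^\top RK,\qquad P(T)=\alpha Q,
\end{equation}
and define the residual
\begin{equation}\label{eq:M}
\mathscr M\theta:=B^{\star\top}P-RK.
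\end{equation}
It is continuous in $t$ and linear in $\theta$.

\begin{definition}[Indices of~\cite{ynj}]
Let $\bar K=T^{-1}\int_0^TK\,dt$ and $\mathcal G=\int_0^T(K-\bar K)(K-\bar K)^\top dt$, and let $\mathcal V=\{(Q,R)\in\mathbb S^n\times\mathbb S^m:\tr R=0\}$. Set
\[
c_X=\min_{t\in[0,T]}\lambda_{\min}\big(X(t)X(t)^\top\big),\qquad
c_{AB}=\lambda_{\min}(\mathcal G),\qquad
c_{QRH}=\min_{\theta\in\mathcal V,\ \|\theta\|=1}\|\mathscr M\theta\|_{L^2}.
\]
\end{definition}

The minima are attained by compactness. Hence $c_X>0$, and $c_{QRH}>0$ holds exactly when $\mathcal V\cap\ker\mathscr M=\{0\}$.

\section{Identifiability}\label{sec:ident}

\begin{definition}
An admissible tuple is \emph{trajectory-equivalent} to $\Theta^\star$ if, for every $i$, its optimal trajectory from $x_i(0)$ is $(x_i,u_i)$. The tuple $\Theta^\star$ is \emph{globally identifiable} if no other admissible tuple is trajectory-equivalent to it.
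\end{definition}

Assumption~\ref{ass:standing} is in force in the next two lemmas.

\subsection{Feasibility and the system matrices}

\begin{lemma}\label{lem:AB}
If $c_{AB}>0$ and $\dot X=AX+BU$ on $[0,T]$, then $(A,B)=(A^\star,B^\star)$.
\end{lemma}

\begin{proof}
Subtracting the true state equation gives $[(A-A^\star)-(B-B^\star)K]X=0$, so $(B-B^\star)K(t)=A-A^\star$ for all $t$. A constant equals its mean, so $(B-B^\star)(K-\bar K)=0$ and therefore $(B-B^\star)\mathcal G=0$. As $\mathcal G$ is invertible, $B=B^\star$, and then $A=A^\star$.
\end{proof}

\subsection{Optimality and joint recovery}

\begin{lemma}\label{lem:cost}
An admissible tuple $(A^\star,B^\star,Q,R,\alpha Q)$ is trajectory-equivalent to $\Theta^\star$ if and only if $E:=\mathscr M(Q,R)$ vanishes identically.
\end{lemma}

\begin{proof}
For any trajectory $(x,u)$ of the true system, put $v=u+Kx$, so that $\dot x=A_cx+B^\star v$. By~\eqref{eq:P} and $u=v-Kx$,
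\begin{align*}
\tfrac{d}{dt}(x^\top Px)&=-x^\top(Q+K^\top RK)x+2v^\top B^{\star\top}Px,\\
x^\top Qx+u^\top Ru&=\phantom{-}x^\top(Q+K^\top RK)x-2v^\top RKx+v^\top Rv.
\end{align*}
Adding and integrating shows that the candidate's cost is
\begin{equation}\label{eq:identity}
J(x,u)=x(0)^\top P(0)x(0)+\int_0^Tv^\top(Rv+2Ex)\,dt.
\end{equation}
Fix $x(0)=x_i(0)$. The demonstration $(x_i,u_i)$ is the trajectory with $v=0$, so the integral is the excess of $J(x,u)$ over $J(x_i,u_i)$.

If $E\equiv0$, the excess is $\int_0^T v^\top Rv\,dt$. Hence each demonstration is the unique minimizer.

Conversely, let the demonstrations be optimal, and apply the feedback $u=-(K+R^{-1}E)x$. Then $Ex=-Rv$, and the excess is $-\int_0^T v^\top Rv\,dt$. It cannot be negative, so $v=0$. Thus $x=x_i$ and $Ex_i=0$. This holds for every $i$, so $EX\equiv0$, and $E\equiv0$ because $X$ has full row rank.
\end{proof}

\begin{theorem}[Joint identifiability~\cite{ynj}]\label{thm:joint}
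Let Assumption~\ref{ass:standing} hold. If $c_{AB}>0$ and $c_{QRH}>0$, then $\Theta^\star$ is globally identifiable. If $Q^\star\succ0$ and $\Theta^\star$ is globally identifiable, then $c_{QRH}>0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cost}, applied to $\Theta^\star$ itself, gives $\mathscr M\theta^\star=0$.

\emph{Sufficiency.} Let $(A,B,Q,R,\alpha Q)$ be trajectory-equivalent to $\Theta^\star$. Lemma~\ref{lem:AB} gives $(A,B)=(A^\star,B^\star)$. Lemma~\ref{lem:cost} then gives $(Q,R)-\theta^\star\in\mathcal V\cap\ker\mathscr M=\{0\}$.

\emph{Necessity.} If $c_{QRH}=0$, take $0\ne\theta\in\mathcal V\cap\ker\mathscr M$. Since $Q^\star\succ0$ and $R^\star\succ0$, the weights $\theta^\star+\tau\theta$ are admissible for small $\tau>0$. With the dynamics $(A^\star,B^\star)$ they form a second trajectory-equivalent tuple, by Lemma~\ref{lem:cost}.
\end{proof}

\begin{remark}[Initial states that do not span]\label{rem:rank}
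Without the condition $\rank X(0)=n$, the relation $U=-KX$ no longer determines $K$, but the proof carries over. Theorem~\ref{thm:joint} then holds with two replacements:
\begin{itemize}
\item $c_{AB}>0$ becomes linear independence of the $n+m$ rows of $X$ and $U$, as functions on $[0,T]$;
\item $c_{QRH}>0$ becomes injectivity of $\theta\mapsto(\mathscr M\theta)X$ on $\mathcal V$.
\end{itemize}
Indeed, the first condition and $(A-A^\star)X+(B-B^\star)U=0$ give Lemma~\ref{lem:AB}. Lemma~\ref{lem:cost} holds with $EX\equiv0$ in place of $E\equiv0$. Its ``only if'' part was proved above. For the ``if'' part, $Ex_i=0$ lets us replace $x$ by $x-x_i$ in the excess. By~\eqref{eq:identity}, the excess then equals $J(x-x_i,u-u_i)$, which is positive unless $u=u_i$. The proof of the theorem is otherwise unchanged.
\end{remark}

\section{Estimation from sampled noisy data}\label{sec:estimator}

We now turn to the quantitative theorem of~\cite{ynj}, and first restate its estimator without choosing bases.

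\subsection{Sampling model}

Let $t_k=k\Delta t$ for $0\le k\le L$, with $L\Delta t=T$. The observations are $x_i(t_k)+\xi^x_{i,k}$ and $u_i(t_k)+\xi^u_{i,k}$. The demonstrations are regarded as fixed; if they are random and independent of the noise, we condition on them.

\begin{assumption}\label{ass:noise}
The pairs $(\xi^x_{i,k},\xi^u_{i,k})$ are centered and independent over $(i,k)$. For all vectors $p$, we have $\mathbb E\exp(p^\top\xi^x_{i,k})\le\exp(\sigma_x^2\|p\|^2/2)$, and likewise for $\xi^u_{i,k}$ with $\sigma_u$.
\end{assumption}

Let $w_0=w_L=\Delta t/2$, and $w_k=\Delta t$ otherwise. For a matrix function $W$, define its grid mean and its centered block row by
\[
\av W=\frac1T\sum_{k=0}^Lw_kW(t_k),\qquad
\mathcal Z(W)=\Big[\sqrt{w_k/T}\,\big(W(t_k)-\av W\big)\Big]_{k=0}^L.
\]
The map $\mathcal Z$ is linear and vanishes on constants. Moreover,
\begin{equation}\label{eq:center}
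\mathcal Z(W)\mathcal Z(W)^\top=\av{WW^\top}-\av W\av W^\top,
\qquad\text{so}\qquad
\|\mathcal Z(W)\|\le\max_k\|W(t_k)\|.
\end{equation}
Let $M_L\theta$ be the vector of all entries of the matrices $\sqrt{w_k}\,(\mathscr M\theta)(t_k)$. The discretized indices are
\[
c_{AB,L}=T\lambda_{\min}\big(\mathcal Z(K)\mathcal Z(K)^\top\big),\qquad
c_{QRH,L}=\min_{\theta\in\mathcal V,\ \|\theta\|=1}\|M_L\theta\|.
\]

\subsection{Reconstruction procedure}

Choose a bandwidth $\BW\in[\Delta t,T]$, a window $\Delta=\ell\Delta t\le T$ with $\ell\ge2$ even, and a margin $\epsilon>0$. Put $q=\lfloor\BW/\Delta t\rfloor$. The estimator CR-IOC of~\cite{ynj} begins by averaging the observed state and input matrices over the indices $j\in\{0,\dots,L\}$ with $|j-k|\le q$. Call the averages $\hat X_k$ and $\hat U_k$. Four stages follow.
\begin{enumerate}
\item Set $\hat K(t_k)=-\hat U_k\hat X_k^\dagger$, and interpolate linearly.
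\item For $k\le L-\ell$, set $\hat A_c(t_k)=\hat D_k\hat X_k^\dagger$, where $\hat D_k=(4\hat X_{k+\ell/2}-3\hat X_k-\hat X_{k+\ell})/\Delta$. Interpolate linearly, and keep $\hat A_c$ constant on $[T-\Delta,T]$.
\item Set $\hat B=-\mathcal Z(\hat A_c)\mathcal Z(\hat K)^\dagger$ and $\hat A=\av{\hat A_c}+\hat B\av{\hat K}$.
\item Form $\hat M_L$ like $M_L$, with $(\hat A_c,\hat B,\hat K)$ in place of $(A_c,B^\star,K)$ in \eqref{eq:P}--\eqref{eq:M}. Let $\hat\theta=(\hat Q,\hat R)$ minimize $\|\hat M_L\theta\|$ over
\[
\mathcal C=\{(Q,R):Q\succeq0,\ R\succeq\epsilon I,\ \tr R=m\},
\]
and set $\hat H=\alpha\hat Q$.
\end{enumerate}
Numerical integration in the last stage may change $\hat M_L$ by at most $\err$ in operator norm.

\section{Perturbation analysis and consistency}\label{sec:noise}

\subsection{Denoising and regression bounds}

Let $L_x$ and $L_u$ be Lipschitz constants for all the $x_i$ and all the $u_i$, respectively. For $\delta\in(0,1)$, put
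\[
\eta_x=\sqrt N\Big(L_x\BW+\sigma_x\sqrt{\tfrac{2n\log(4nN(L+1)/\delta)}{q+1}}\Big),\qquad
\eta_u=\sqrt N\Big(L_u\BW+\sigma_u\sqrt{\tfrac{2m\log(4mN(L+1)/\delta)}{q+1}}\Big).
\]

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass:noise}, with probability at least $1-\delta$, we have $\|\hat X_k-X(t_k)\|\le\eta_x$ and $\|\hat U_k-U(t_k)\|\le\eta_u$ for all $k$.
\end{lemma}

\begin{proof}
Each column of $\hat X_k$ has bias at most $L_x\BW$. Each window has at least $q+1$ points, so an entry of the averaged noise exceeds $z$ in modulus with probability at most $2\exp(-(q+1)z^2/(2\sigma_x^2))$. Choose $z$ to make this $\delta/(2nN(L+1))$. By a union bound, outside an event of probability at most $\delta/2$, every column error is at most $L_x\BW+\sqrt n\,z=\eta_x/\sqrt N$. The inputs are treated in the same way.
\end{proof}

\begin{lemma}\label{lem:ls}
Suppose $Y=FZ$, $ZZ^\top\succeq s^2I$ and $\|\hat Z-Z\|\le\eta<s$. Then $\hat Z$ has full row rank, and for every $\hat Y$,
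\[
\|\hat Y\hat Z^\dagger-F\|\le\frac{\|\hat Y-Y\|+\|F\|\eta}{s-\eta}.
\]
\end{lemma}

\begin{proof}
We have $\|\hat Z^\top p\|\ge(s-\eta)\|p\|$ for all $p$. Hence $\hat Z\hat Z^\dagger=I$ and $\|\hat Z^\dagger\|\le1/(s-\eta)$. Now take norms in
\[
\hat Y\hat Z^\dagger-F=\big[(\hat Y-Y)-F(\hat Z-Z)\big]\hat Z^\dagger.\qedhere
\]
\end{proof}

\subsection{Error propagation and consistency}

Let $M_K,L_K,M_{A_c},L_{A_c},M_f,L_3$ be the suprema of the norms of $K,\dot K,A_c,\dot A_c,\dot X,X^{(3)}$, in that order. They are finite by smoothness. With $s_X=\sqrt{c_X}$ and $s_K=\sqrt{c_{AB,L}/T}$, define
\begin{gather*}
e_0=\frac{\eta_u+M_K\eta_x}{s_X-\eta_x},\qquad e_K=e_0+\frac{L_K\Delta t}2,\\
e_c=\frac{L_3\Delta^2}{12s_X}+\Big(\frac8\Delta+\frac{2M_f}{s_X}\Big)\frac{\eta_x}{s_X-\eta_x}+L_{A_c}\Delta,\qquad
e_B=\frac{e_c+\|B^\star\|e_K}{s_K-e_K}.
\end{gather*}
For the cost stage, put $a=M_{A_c}+e_c$, $\kappa=M_K+e_K$, $\Gamma=\int_0^Te^{2at}dt$ and $b=e_B+2\|B^\star\|\Gamma e_c$, and define
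\begin{equation}\label{eq:b}
b_Q=(\Gamma+\alpha e^{2aT})b,\qquad
b_R=\Gamma\kappa^2b+\big(1+\|B^\star\|\Gamma(M_K+\kappa)\big)e_K,\qquad
\mu=\sqrt{T(b_Q^2+b_R^2)}+\err.
\end{equation}

\begin{theorem}[Error propagation]\label{thm:error}
Let Assumptions~\ref{ass:standing} and~\ref{ass:noise} hold, let $0<\epsilon<\lambda_{\min}(R^\star)$, and suppose
\begin{equation}\label{eq:small}
\eta_x<s_X,\qquad e_K<s_K,\qquad \mu<c_{QRH,L}.
\end{equation}
With probability at least $1-\delta$, the estimator is uniquely defined and satisfies
\begin{equation}\label{eq:bounds}
\begin{gathered}
\max_k\|\hat K(t_k)-K(t_k)\|\le e_0,\qquad \sup\|\hat K-K\|\le e_K,\qquad \sup\|\hat A_c-A_c\|\le e_c,\\
\|\hat B-B^\star\|\le e_B,\qquad
\|\hat A-A^\star\|\le e_c+M_Ke_B+(\|B^\star\|+e_B)e_K,\\
\|\hat\theta-\theta^\star\|\le\frac{\mu\,\|\theta^\star\|}{c_{QRH,L}-\mu}.
\end{gathered}
\end{equation}
If $c_{AB}>0$, $c_{QRH}>0$, and $\eta_x,\eta_u,\Delta,\eta_x/\Delta,\err$ all tend to zero, then \eqref{eq:small} eventually holds and $(\hat A,\hat B,\hat Q,\hat R,\hat H)\to\Theta^\star$ in probability.
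\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:noise} and write $X_k=X(t_k)$.

\emph{Gain.} Lemma~\ref{lem:ls}, applied to $-U(t_k)=K(t_k)X_k$, gives the bound $e_0$. Linear interpolation adds at most $L_K\Delta t/2$.

\emph{Closed-loop matrix.} Let
\[
D_k=\big[3(X_{k+\ell/2}-X_k)-(X_{k+\ell}-X_{k+\ell/2})\big]/\Delta
\]
be the noiseless version of $\hat D_k$. Then
\[
\|\hat D_k-D_k\|\le8\eta_x/\Delta,\qquad \|D_k\|\le2M_f,\qquad \|D_k-\dot X(t_k)\|\le L_3\Delta^2/12.
\]
The last estimate is the usual error of the three-point formula. To verify it, take $g=y^\top Xz$ with unit vectors $y,z$. Let $\pi$ be the polynomial of degree at most three that matches $g$ at the three nodes and $\dot g$ at $t_k$. The formula has the same error on $g$ as on $\pi$, namely $-\pi^{(3)}\Delta^2/12$, and $\pi^{(3)}$ is a value of $g^{(3)}$ by Rolle's theorem.

By~\eqref{eq:closed}, every $X(t)$ is a left multiple of $X_k$. Hence $D_k=FX_k$ holds exactly, with $F=D_kX_k^\dagger$. We have $\|F\|\le2M_f/s_X$ and
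\[
\|F-A_c(t_k)\|=\|(D_k-\dot X(t_k))X_k^\dagger\|\le L_3\Delta^2/(12s_X).
\]
This is the first term of $e_c$. Lemma~\ref{lem:ls} bounds $\|\hat A_c(t_k)-F\|$ by the second term. The third term covers both the interpolation and the constant extension.

\emph{System matrices.} Since $\mathcal Z$ vanishes on constants, $-\mathcal Z(A_c)=B^\star\mathcal Z(K)$. Lemma~\ref{lem:ls} and~\eqref{eq:center} give the bound $e_B$. The bound for $\hat A$ follows from
\[
\hat A-A^\star=\av{\hat A_c-A_c}+(\hat B-B^\star)\av K+\hat B\av{\hat K-K}.
\]

\emph{Cost.} If $-\dot W=G^\top W+WG+S$ and $\sup\|G\|\le a$, then Gr\"onwall's inequality gives
\[
\sup\|W\|_F\le e^{2aT}\|W(T)\|_F+\Gamma\sup\|S\|_F.
\]
Fix $\theta=(Q,R)$, and let $P$ and $\hat P$ solve~\eqref{eq:P} with the true and the estimated coefficients. The difference $\hat P-P$ solves such an equation with $G=A_c$, zero terminal value, and
\[
S=(\hat A_c-A_c)^\top\hat P+\hat P(\hat A_c-A_c)+\hat K^\top R\hat K-K^\top RK.
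\]
Applying the estimate to $\hat P$ and then to $\hat P-P$ yields
\begin{gather*}
\rho:=\sup\|\hat P\|_F\le(\Gamma+\alpha e^{2aT})\|Q\|_F+\Gamma\kappa^2\|R\|_F,\\
\sup\|\hat P-P\|_F\le\Gamma\big(2e_c\rho+(M_K+\kappa)e_K\|R\|_F\big).
\end{gather*}
The estimated and true residuals therefore differ at each time by
\[
\big\|(\hat B-B^\star)^\top\hat P+B^{\star\top}(\hat P-P)-R(\hat K-K)\big\|_F\le b_Q\|Q\|_F+b_R\|R\|_F.
\]
By Cauchy--Schwarz and $\sum_kw_k=T$, we obtain $\|\hat M_L-M_L\|\le\mu$.

Thus $\|\hat M_L\theta\|\ge(c_{QRH,L}-\mu)\|\theta\|$ on $\mathcal V$. Since $\theta^\star\in\mathcal C\subset\theta^\star+\mathcal V$, the map $\hat M_L$ takes $\mathcal C$ bijectively onto a closed convex set. So $\hat\theta$ exists and is unique, and $\hat M_L\hat\theta$ is the projection of $0$ onto this set. The projection is nonexpansive and fixes $\hat M_L\theta^\star$. Also $M_L\theta^\star=0$ by Lemma~\ref{lem:cost}. Hence
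\[
(c_{QRH,L}-\mu)\|\hat\theta-\theta^\star\|\le\|\hat M_L\hat\theta-\hat M_L\theta^\star\|\le\|\hat M_L\theta^\star\|\le\mu\|\theta^\star\|.
\]

\emph{Consistency.} As $\Delta t\le\Delta/2\to0$, trapezoidal sums of continuous functions converge to their integrals. Thus $T\mathcal Z(K)\mathcal Z(K)^\top\to\mathcal G$ by~\eqref{eq:center}, and the Gram matrix of $M_L$ on an orthonormal basis of $\mathcal V$ tends to that of $\mathscr M$. Taking least eigenvalues gives $c_{AB,L}\to c_{AB}$ and $c_{QRH,L}\to c_{QRH}$. It follows that $e_0,e_K,e_c,e_B,\mu\to0$, so \eqref{eq:small} eventually holds and all bounds in~\eqref{eq:bounds} tend to zero. Replacing $\delta$ by any fixed $\delta'\in(0,1)$ multiplies $\eta_x$ and $\eta_u$ by at most $\sqrt{1+\log(1/\delta')}$. The conclusion therefore holds at every confidence level, which is convergence in probability.
\end{proof}

\subsection{Comparison with the original constants}

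It remains to check that Theorem~\ref{thm:error} contains the theorem of~\cite{ynj}. Put
\[
M_X=\sup\|X\|,\qquad
\widetilde L_f=M_X^2\big(\sup\|\ddot A_c\|+3M_{A_c}L_{A_c}+M_{A_c}^3\big),\qquad
C=T\mathcal Z(A_c)\mathcal Z(K)^\top.
\]
The constants used there are
\begin{align*}
\varepsilon_K&=\frac{4M_X}{c_X}(\eta_u+M_K\eta_x)+\frac{8M_KM_X^2}{c_X^2}(2M_X+\eta_x)\eta_x,
\qquad \overline\Delta_K=\varepsilon_K+\frac{L_K\Delta t}{2},\\
\varepsilon_{A_c}&=\frac{\widetilde L_f\Delta^2}{12c_X}+\frac{16(M_X+\eta_x)\eta_x}{c_X\Delta}+\frac{4M_f\eta_x}{c_X}
+\frac{4M_fM_X(2M_X+\eta_x)\eta_x}{c_X^2}+L_{A_c}\Delta,\\
\overline\mu_G&=4T\overline\Delta_K(2M_K+\overline\Delta_K),\qquad
\overline\mu_C=4T\big(M_{A_c}\overline\Delta_K+M_K\varepsilon_{A_c}+\varepsilon_{A_c}\overline\Delta_K\big),\\
\overline\Delta_B&=\frac{\overline\mu_C+\|C\|\,\overline\mu_G/c_{AB,L}}{c_{AB,L}-\overline\mu_G},\qquad
\overline\mu_M=\sqrt{T\big(d_Q\overline\beta_Q^2+d_R\overline\beta_R^2\big)}+\err.
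\end{align*}
Here $d_Q=\dim\mathbb S^n$ and $d_R=\dim\mathbb S^m$. The numbers $\overline\beta_Q,\overline\beta_R$ are $b_Q,b_R$ evaluated at $(\overline\Delta_K,\varepsilon_{A_c},\overline\Delta_B)$ in place of $(e_K,e_c,e_B)$. The original theorem assumes
\begin{equation}\label{eq:old}
2M_X\eta_x+\eta_x^2\le c_X/2,\qquad \overline\mu_G<c_{AB,L},\qquad \overline\mu_M<c_{QRH,L}.
\end{equation}
It concludes~\eqref{eq:bounds} with $(\varepsilon_K,\overline\Delta_K,\varepsilon_{A_c},\overline\Delta_B,\overline\mu_M)$ in place of $(e_0,e_K,e_c,e_B,\mu)$, and with an extra factor $2$ in the last bound.

\begin{proposition}\label{prop:compare}
Conditions~\eqref{eq:old} imply~\eqref{eq:small}, together with
\[
e_0\le\varepsilon_K,\qquad e_K\le\overline\Delta_K,\qquad e_c\le\varepsilon_{A_c},\qquad e_B\le\overline\Delta_B,\qquad \mu\le\overline\mu_M.
\]
Under the consistency hypotheses of Theorem~\ref{thm:error}, conditions~\eqref{eq:old} also hold eventually.
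\end{proposition}

\begin{proof}
Since $s_X\le M_X$, the first condition gives $\eta_x\le s_X/4$, so that $1/(s_X-\eta_x)\le2/s_X\le2M_X/c_X$. Differentiating $\dot X=A_cX$ twice gives $M_XL_3\le\widetilde L_f$. The first three inequalities now follow term by term.

By~\eqref{eq:center}, $s_K\le M_K$. Hence $Ts_Ke_K\le\overline\mu_G<c_{AB,L}=Ts_K^2$, which gives $e_K<s_K$, and
\[
e_B=\frac{Ts_Ke_c+\|B^\star\|Ts_Ke_K}{c_{AB,L}-Ts_Ke_K}
\le\frac{\overline\mu_C+\|B^\star\|\overline\mu_G}{c_{AB,L}-\overline\mu_G}\le\overline\Delta_B.
\]
The last step uses $\|C\|\ge c_{AB,L}\|B^\star\|$, which holds because $C=-TB^\star\mathcal Z(K)\mathcal Z(K)^\top$. The expressions in~\eqref{eq:b} are nondecreasing in $e_K,e_c,e_B$, so $\mu\le\overline\mu_M<c_{QRH,L}$.

In the consistency regime, $\|C\|\le TM_{A_c}M_K$ and the discretized indices have positive limits. The displayed formulas then show that the three left-hand sides of~\eqref{eq:old} tend to zero.
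\end{proof}

\section{Conclusion}\label{sec:conclusion}

The joint identifiability theorem of Yu, Ni and Jiang follows from a subtraction of state equations and one cost identity. The identity also explains their residual: with the true dynamics and spanning initial states, a nonzero residual supplies a control that beats one of the demonstrations under the candidate cost.

For sampled data, the first three stages of their estimator are perturbations of exact regressions, and the last is a projection onto a convex set. This recovers their error bounds, and removes a factor $2$ and the dimension factors $d_Q,d_R$ from the cost bound. Like the original results, ours assume full state--input observations, no process noise, and the structure $H=\alpha Q$.

\end{document}
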